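# A Short Proof that Bound Answer Sets Are Well-Supported

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logic programs let the rules of a logic program consult an ontology. Killen and You recently gave these programs a bound semantics. Their main theorem says that, for ground programs, every bound answer set is well-supported in Shen's sense. The inclusion can be strict, and it is an equality for aligned programs.

We derive the inclusion from a single chain of set inclusions and the fact that a monotone set map has a fixpoint. The argument does not inspect the input operators of a DL-atom and does not need Shen's operator to be monotone. We also give a one-rule counterexample to Killen and You's reduct characterization, and we modify the reduct so that the characterization holds for all ground programs.

## 1 Introduction

A DL program (description logic program) [3] consists of rules and an ontology that the rules may query. A query can first pass information to the ontology. For instance, the rule $h \leftarrow DL[S \cup^+ p;\,Q](t)$ asserts $S(e)$ for every true atom $p(e)$, and derives $h$ if the ontology then entails $Q(t)$. An atom may thus come to justify itself by way of the ontology. Shen [10] excludes such circles by extending Fages' well-supportedness [4] to DL programs.

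Shen's semantics tests a query against every interpretation in a range, which is computationally expensive [1]. Killen and You [6] test it only once, against a bound on the information that those interpretations pass. Their Theorem 1 states that the resulting *bound answer sets* are well-supported. They reach this theorem, and its converse for aligned programs, through eleven auxiliary statements and Shen's monotonicity theorem. We show that much of this preparation can be dropped.

In this paper, for ground programs, we (1) prove the inclusion from one short lemma, (2) prove the converse for aligned programs without computing the bounds, and (3) refute and repair the reduct characterization, which is Theorem 2 of [6]. The last item matters for the first, because [6] defines bound answer sets twice, by a fixpoint and by a reduct, and the definitions disagree. We prove the main theorem under both.

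Section 2 collects the definitions. Section 3.1 explains the idea, Section 3.2 contains the whole proof of the main theorem, and Section 3.3 treats the reduct. Section 4 compares the proof with earlier work.

## 2 Preliminaries

We use the setting of [6]. An *interpretation* is a subset of the Herbrand base $HB$. A *range* is a pair $(E,I)$ of interpretations with $E\subseteq I$, and its *members* are the $F$ with $E\subseteq F\subseteq I$. An ontology $\mathcal O$ has first-order semantics, so adding assertions to it never removes a consequence.

A *DL-atom* has the form
$$\phi=DL[S_1\,\mathrm{op}_1\,p_1,\dots,S_m\,\mathrm{op}_m\,p_m;\,Q](\mathbf c).$$
Here $Q(\mathbf c)$ is a query to the ontology, each $S_i$ is a concept or role, and $p_i$ is a predicate of the same arity. Under an interpretation $F$, the *inputs* $S_i\,\mathrm{op}_i\,p_i$ send assertions to the ontology:

- $S\cup^+p$ sends $S(\mathbf e)$ for each $p(\mathbf e)\in F$;
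- $S\cup^-p$ sends $\neg S(\mathbf e)$ for each $p(\mathbf e)\in F$;
- $S\cap^-p$ sends $\neg S(\mathbf e)$ for each $p(\mathbf e)\in HB\setminus F$.

An input $(\neg S)\cup^+p$ is always written as $S\cup^-p$. Let $q^\cup_\phi(F)$ be the set sent by inputs of the first two kinds, $q^\cap_\phi(F)$ the set sent by those of the third, and $q_\phi(F)$ their union.

A *literal* is an atom or a DL-atom, possibly preceded by **not**. An interpretation $F$ satisfies an atom $a$ if $a\in F$, and a DL-atom $\phi$ if $\mathcal O\cup q_\phi(F)\models Q(\mathbf c)$. It satisfies $\mathbf{not}\ x$ if it does not satisfy $x$. A *DL program* $\mathcal P$ is an ontology together with a set of rules, each having an atom as its head and a set of literals as its body. All programs are ground. They may be infinite, except in Corollary 1.

**Definition 1** ([10, 6]). Let $(E,I)$ be a range. For a literal $L$, write $(E,I)\models_{DL}L$ if every member of the range satisfies $L$. For a DL-atom $\phi$, put
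$$lo_\phi(E,I)=\bigcap_{E\subseteq F\subseteq I}q_\phi(F),\qquad hi_\phi(E,I)=\bigcup_{E\subseteq F\subseteq I}q_\phi(F).$$
The relation $\models_\wedge$ agrees with $\models_{DL}$ on atoms and negated atoms. On the other literals,
$$
\begin{aligned}
(E,I)\models_\wedge\phi &\iff \mathcal O\cup lo_\phi(E,I)\models Q(\mathbf c),\\
(E,I)\models_\wedge\mathbf{not}\ \phi &\iff \mathcal O\cup hi_\phi(E,I)\not\models Q(\mathbf c).
\end{aligned}
$$
Either relation holds for a body when it holds for each of its literals.

**Definition 2** ([10, 6]). For a range $(E,I)$, let
$$
\begin{aligned}
\Gamma(E,I)&=\{head(r)\mid r\in\mathcal P,\ (E,I)\models_{DL}body(r)\},\\
\Gamma^\wedge(E,I)&=\{head(r)\mid r\in\mathcal P,\ (E,I)\models_\wedge body(r)\}.
\end{aligned}
$$
We call $I$ a *well-supported answer set* if it is the least fixpoint of $\Gamma(\cdot,I)$, and a *bound answer set* if it is the least fixpoint of $\Gamma^\wedge(\cdot,I)$.

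These operators take subsets of $I$ as arguments. Hence $I$ is the least fixpoint exactly when it is *the only fixpoint contained in $I$*.

We use the Knaster–Tarski theorem [7, 11]: a monotone map $f:2^X\to2^X$ has a least fixpoint, which is also the least $Y$ with $f(Y)\subseteq Y$. Section 3.2 needs only that some fixpoint exists.

**Definition 3** ([6]). A DL-atom is *aligned* if no predicate occurs both in a $\cap^-$-input and in a $\cup^+$- or $\cup^-$-input. A program is aligned if all its DL-atoms are.

The following program, taken from [6, Example 4], separates the two semantics.

**Example 1.** Let $\mathcal O=\emptyset$ and $I=HB=\{p(t)\}$, and take the rule
$$p(t)\leftarrow DL[S\cup^+p,\ S'\cap^-p;\ S\sqcup\neg S'](t).$$
Its DL-atom sends $\{\neg S'(t)\}$ under $\emptyset$ and $\{S(t)\}$ under $I$. Each set entails the query, so $\Gamma(\cdot,I)$ has the constant value $I$, and $I$ is a well-supported answer set. The intersection of the two sets is empty and does not entail the query. Thus $\Gamma^\wedge(\emptyset,I)=\emptyset$, and $I$ is not a bound answer set.

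## 3 Comparing the Semantics

### 3.1 Motivation

The development in [6] treats the two semantics separately and then connects them. Each operator is shown to be monotone, in the case of $\Gamma^\wedge$ after examining the input operators. The two satisfaction relations are then compared, and finally so are the two least fixpoints.

It is enough to study $\models_\wedge$. On a range with one member, both bounds equal $q_\phi(F)$, so $\models_\wedge$ is ordinary satisfaction. Shen's relation can therefore be written as
$$(E,I)\models_{DL}L\iff (F,F)\models_\wedge L\ \text{ for every member }F\text{ of }(E,I).\tag{1}$$
Monotonicity of $\Gamma^\wedge$ and its comparison with $\Gamma$ now become the same question, namely what happens to $\models_\wedge$ when a range shrinks.

### 3.2 A Fixpoint Argument

**Lemma 1.** If $E\subseteq W\subseteq I$, then
$$\Gamma^\wedge(E,I)\ \subseteq\ \Gamma^\wedge(W,I)\ \subseteq\ \Gamma(W,I)\ \subseteq\ \Gamma^\wedge(I,I).$$

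*Proof.* When a range shrinks, the intersection $lo_\phi$ can only grow, the union $hi_\phi$ can only shrink, and an atom or negated atom true in all members remains so. Hence shrinking preserves $\models_\wedge$. For the first inclusion, shrink $(E,I)$ to $(W,I)$. For the second, shrink $(W,I)$ to each of its members and apply (1). For the third, take $F=I$ in (1). ∎

**Theorem 1.** Let $\mathcal P$ be a ground DL program.

(a) Every bound answer set of $\mathcal P$ is a well-supported answer set.

(b) The converse holds if $\mathcal P$ is aligned, and it fails for some unaligned programs.

*Proof.* (a) Let $I$ be a bound answer set. Lemma 1 with $W=I$ gives $\Gamma(I,I)=\Gamma^\wedge(I,I)=I$. Now let $W\subseteq I$ be any fixpoint of $\Gamma(\cdot,I)$. By Lemma 1, $\Gamma^\wedge(\cdot,I)$ is monotone and maps $2^W$ into itself, so it has a fixpoint contained in $W$. That fixpoint can only be $I$. Therefore $W=I$.

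(b) Fix an aligned DL-atom $\phi$ and a range $(E,I)$. Let $B$ be the set of atoms whose predicates occur in $\cap^-$-inputs of $\phi$. By alignment, adding atoms of $B$ to $F$ can only shrink $q_\phi(F)$, and adding other atoms can only enlarge it. Over the range, $q_\phi$ therefore has a least value, at $E\cup(I\cap B)$, and a greatest value, at $E\cup(I\setminus B)$. These values are $lo_\phi(E,I)$ and $hi_\phi(E,I)$.

Thus the test that $\models_\wedge$ makes for $\phi$ or $\mathbf{not}\ \phi$ is among the tests that $\models_{DL}$ makes. For an aligned program this gives $\Gamma(E,I)\subseteq\Gamma^\wedge(E,I)$, and Lemma 1 gives the reverse inclusion. The operators coincide, and so do their answer sets. Example 1 shows the failure without alignment. ∎

**Remark 1.** Part (a) uses nothing about how $q_\phi(F)$ is formed. It holds for arbitrary maps $q_\phi$ from interpretations to sets of sentences, over any monotone logic.

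### 3.3 A Reduct-Based Characterization

We turn to the second definition of bound answer sets in [6]. To *freeze* an input at $I$ is to replace it by a constant input that always sends what the original sends under $I$. In [6], constant inputs are written with the symbol $\sim$. An occurrence of a DL-atom is *positive* if it is not preceded by **not**.

**Definition 4** ([6, Definition 11]). The reduct $\mathcal P^I$ results from three steps.

- Drop every rule containing $\mathbf{not}\ a$ for an atom $a\in I$, and erase the negated atoms from the other rules.
- In positive DL-atoms, freeze the $\cap^-$-inputs at $I$.
- In negated DL-atoms, freeze the $\cup^+$- and $\cup^-$-inputs at $I$.

A *model* of a program is an interpretation that contains the head of each rule whose body it satisfies. Theorem 2 of [6] asserts that $I$ is a bound answer set exactly when it is a model of $\mathcal P$ and the minimal model of $\mathcal P^I$. This is false as stated.

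**Example 2.** Let $\mathcal O=\emptyset$ and $I=HB=\{p(t)\}$, and take the rule
$$p(t)\leftarrow DL[S\cup^-p,\ S\cap^-p;\ \neg S](t).$$
Its DL-atom sends $\{\neg S(t)\}$ under both interpretations. So $\Gamma^\wedge(\cdot,I)$ has the constant value $I$, and $I$ is a bound answer set. In $\mathcal P^I$, the frozen second input sends nothing. Under $\emptyset$ the first input also sends nothing, and the body is false. Hence $\emptyset$ is a model of $\mathcal P^I$, and $I$ is not minimal.

This combination of inputs is the only obstacle. Call an input $S\cap^-p$ of $\phi$ *paired* if $S\cup^-p$ is also an input of $\phi$, and put
$$K_\phi=\{\neg S(\mathbf e)\mid S\cap^-p\text{ is paired in }\phi,\ p(\mathbf e)\in HB\}.$$
These are the assertions that a single atom causes to be sent both by its presence and by its absence. In particular, $K_\phi\subseteq q_\phi(F)$ for every $F$.

**Definition 5.** The *amended reduct* $\widehat{\mathcal P}^I$ is formed like $\mathcal P^I$, except that each positive DL-atom $\phi$ also sends the constant set $K_\phi$.

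We need the formulas stated in [6, Proposition 3], which we now prove.

**Lemma 2.** For every DL-atom $\phi$ and range $(E,I)$,
$$lo_\phi(E,I)=q^\cup_\phi(E)\cup q^\cap_\phi(I)\cup K_\phi,\qquad hi_\phi(E,I)=q^\cup_\phi(I)\cup q^\cap_\phi(E).$$

*Proof.* The map $q^\cup_\phi$ is increasing and $q^\cap_\phi$ is decreasing. So for every member $F$, the set $q_\phi(F)$ contains the first right-hand side and is contained in the second. The second is itself contained in $q_\phi(I)\cup q_\phi(E)$, which proves the formula for $hi_\phi$.

It remains to take $\alpha\in lo_\phi(E,I)$ outside $q^\cup_\phi(E)\cup q^\cap_\phi(I)$ and show that $\alpha\in K_\phi$. Let $D$ be the set of atoms whose absence sends $\alpha$. Since $\alpha\notin q^\cap_\phi(I)$, we have $D\subseteq I$. So $E\cup D$ is a member of the range, and $\alpha\in q_\phi(E\cup D)$. No atom of $D$ is absent from $E\cup D$, so $\alpha$ is sent by the presence of some $a\in E\cup D$. Since $\alpha\notin q^\cup_\phi(E)$, we have $a\in D$. Both the presence and the absence of $a$ send $\alpha$, so $\alpha\in K_\phi$. ∎

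**Theorem 2.** Let $\mathcal P$ be a ground DL program and $I$ an interpretation. Both reducts have a least model, and the following hold.

(a) $I$ is a bound answer set if and only if it is the least model of $\widehat{\mathcal P}^I$.

(b) If $I$ is the least model of $\mathcal P^I$, then it is a bound answer set. The converse holds when no positive DL-atom has a paired input, and in particular when $\mathcal P$ is aligned.

*Proof.* Under any interpretation $E$, a positive DL-atom sends $q^\cup_\phi(E)\cup q^\cap_\phi(I)$ in $\mathcal P^I$, and this set together with $K_\phi$ in $\widehat{\mathcal P}^I$. A negated DL-atom sends $q^\cup_\phi(I)\cup q^\cap_\phi(E)$ in both. In either reduct, a satisfied body therefore stays satisfied as $E$ grows, and the map from $E$ to the heads of rules with satisfied bodies is monotone. By the Knaster–Tarski theorem, its least fixpoint is the least model of that reduct.

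(a) This least fixpoint is $I$ exactly when $I$ is the only fixpoint contained in $I$. By Lemma 2, the map for $\widehat{\mathcal P}^I$ agrees with $\Gamma^\wedge(\cdot,I)$ on subsets of $I$.

(b) Sending $K_\phi$ only makes bodies easier to satisfy, so every model of $\widehat{\mathcal P}^I$ is a model of $\mathcal P^I$. Under $I$ itself it changes nothing, because $K_\phi\subseteq q_\phi(I)$. So if $I$ is the least model of $\mathcal P^I$, it is also the least model of $\widehat{\mathcal P}^I$, and (a) applies. If no positive DL-atom has a paired input, the two reducts are the same. ∎

There is no need to require separately that $I$ be a model of $\mathcal P$, since this follows from $\Gamma^\wedge(I,I)=I$. By Theorem 2(b), all of Theorem 1 remains true when bound answer sets are defined by the original reduct, as in [6, Definition 12]. We also recover the complexity results of [6] for the bound semantics and for aligned programs.

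**Corollary 1.** Consider finite ground DL programs, given with their finite set of constants, and assume that ontology entailment is decidable in polynomial time. The existence of a bound answer set is NP-complete. For aligned programs, so is the existence of a well-supported answer set.

*Proof.* Guess a set $I$ of rule heads and check that $\Gamma^\wedge(I,I)=I$. By Lemma 1, the iterates of $\Gamma^\wedge(\cdot,I)$ from $\emptyset$ then increase inside $I$ and reach the least fixpoint within $|I|$ steps. Accept if it is $I$. Each step takes polynomial time by Lemma 2, since input predicates have arity at most two.

A program without DL-atoms is aligned, and its reduct is that of Gelfond and Lifschitz [5]. By Theorem 2, its bound answer sets are its stable models, whose existence is NP-hard to decide [8]. Theorem 1 gives the second claim. ∎

## 4 Discussion

The inclusion of the bound semantics in Shen's semantics rests on one fact: $\models_\wedge$ is preserved when a range shrinks. Compared with [6], our proof needs neither the monotonicity of the input operators, nor Shen's monotonicity theorem, nor the prior existence of a least fixpoint of $\Gamma(\cdot,I)$. It also needs no separate argument to compare the two relations. The two extremal interpretations in Theorem 1(b) are essentially those of [6, Proposition 2]. That proposition is justified there by the explicit formulas for the bounds, which we use only for the reduct and for complexity.

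The closest general results come from approximation fixpoint theory. Denecker, Marek and Truszczyński [2, Theorem 4.3] show that exact stable fixpoints are preserved on passing to a more precise approximator. Vanbesien, Bruynooghe and Denecker [12, Propositions 4, 6 and 7] give a version for satisfaction relations and apply it to the bound and ultimate aggregate semantics of Pelov et al. [9]. To obtain Theorem 1(a) from these results, one verifies that both semantics fit the framework and that one is more precise than the other, and then invokes the general theorem. The verification alone already contains Lemma 1, after which our proof takes a few lines.

We do not claim a new fixpoint principle. Shrinking a range to its members is the idea behind [2, Theorem 4.5]. Our last step is a variant of the usual prefixpoint comparison, which appears in [2, Lemma 4.1] and in a proof of Proposition 4 left as a comment in the source file of [6]. The simplification lies in how little must be established before that step.

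Example 2 leaves a choice between two semantics. The amended reduct matches the fixpoint definition of [6]. The original reduct may be closer to its informal motivation, which objects to reading a paired input as an instance of the excluded middle. Under either choice, answer sets are well-supported, and for aligned programs they are exactly Shen's.
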